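# Global Optimality in High-dimensional Varying-coefficient Models with Heavy-tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue and Qu (2012) proved that the global minimizer of a spline least squares criterion with a truncated $L_1$ penalty equals the oracle estimator. Their theorem assumes sub-Gaussian errors, and its conditions force the number $d$ of covariates below the sample size $n$. Under a small-ball condition on the covariates, we prove the same conclusion with finite error variance and $\log d=o(n)$. We also find the exact order of the smallest penalty that works. With $M$ knot intervals, a bounded number of relevant covariates and error tails of order $x^{-\alpha}$, it is

$$\frac{M+\log d}{n}+n^{2/\alpha-1}\min\left(t,\,t^{1-2/\alpha}\right),\qquad t=\frac{M\log d}{n},$$

apart from spline approximation error. A matching lower bound holds for Gaussian covariates. For splines of degree $p$ with the usual number of knots, heavy tails cost nothing in any dimension if and only if $\alpha\ge 2+1/(p+1)$. Below this value local and global optimality separate, even for bounded covariates: the difference convex algorithm can return the oracle estimator although no tuning makes it a global minimizer.

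**Keywords:** global minimizer, heavy tails, $L_0$ regularization, oracle property, polynomial spline, small-ball method, truncated $L_1$ penalty

## 1. Introduction

Studies in genomics and finance often record far more covariates than observations, and their responses often contain extreme values. Together these features are a hazard for variable selection, since a search over all subsets may find a combination of irrelevant covariates that reproduces a few large errors.

We study this problem in the varying-coefficient model of Hastie and Tibshirani (1993). In high dimensions, Wei, Huang and Li (2011) analyzed the adaptive group LASSO for this model, and Klopp and Pensky (2015) obtained minimax estimation rates. Xue and Qu (2012) combined splines with the truncated $L_1$ penalty (TLP) of Shen, Pan and Zhu (2012). Their main result, Theorem 2, says that the global minimizer equals the oracle estimator with probability tending to one. It requires sub-Gaussian errors. Moreover, their identifiability condition (C9), applied to the empty model, forces $dN\log(Nd)=o(n)$, where $N$ is the number of knots.

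Other work on global minimizers allows more covariates, but ties the dimension to the error tails. Zhang and Zhang (2012) developed a general theory for concave penalties, with sub-Gaussian errors as the main case. Kim, Kwon and Choi (2012) allowed errors with finitely many moments when $d$ grows polynomially. The closest recent result that we know is that of Zhang, Liu and Yang (2026). For tails $\exp(-x^{\theta})$, they obtain consistent group selection with a complexity penalty of order $(k\log d)^{2/\theta}$ on $k$ groups. These results concern fixed designs, and in that respect they are more general than ours. Kolokolov and Yu (2026) carried the theorem of Xue and Qu over to high-frequency regression, where large increments are removed before fitting.

For random designs, the LASSO is known to tolerate heavy-tailed errors (Lecué and Mendelson, 2018; Han and Wellner, 2019). One can also change the loss (Sun, Zhou and Fan, 2020). Neither line of work describes the global minimizer of a bounded penalty with squared loss. That minimizer ranges over models of all sizes, and spline models can be singular on individual knot intervals long before they have $n$ parameters.

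We make three contributions. First, we prove the global oracle property for the unmodified TLP estimator with polynomial error tails and exponentially many covariates. No cap on the model size and no sparse Riesz condition is needed. Second, we show that our lower limit on the penalty has the exact order. Third, we address the question, raised in the discussion of Xue and Qu (2012), of whether the local minimizer is also global. For heavy-tailed errors the answer can be no, and it is then the local minimizer that is correct.

Section 2 describes the model and Section 3 states the results. Section 4 concerns the algorithm and tuning, Section 5 gives examples, and Section 6 discusses limitations. Assumptions and proofs are in the appendices.

## 2. Varying-coefficient Model

We observe independent copies $(\mathbf X_i,U_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf X,U,Y)$, where $\mathbf X\in\mathbb R^d$, $d\ge2$, $U\in[0,1]$ and

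$$Y=\sum_{j=1}^d\beta_j(U)X_j+\varepsilon. \tag{1}$$

The nonzero functions are those indexed by $A_0=\{1,\dots,d_0\}$, with $d_0\ge1$. Their strength and peakedness are measured by

$$b^2=\min_{j\in A_0}\int_0^1\beta_j^2,\qquad \nu=\max_{j\in A_0}\frac{\sup\beta_j^2}{\int_0^1\beta_j^2}.$$

All of these quantities may depend on $n$. The error has mean zero and a tail index $\alpha\ge2$. The case $\alpha=2$ means finite variance, and $\alpha>2$ means $P(|\varepsilon|>x)=O(x^{-\alpha})$. By *Pareto errors* we mean symmetric errors, independent of $(\mathbf X,U)$, with $P(|\varepsilon|>x)=x^{-\alpha}$ for $x\ge1$ and some $\alpha>2$.

## 3. Model Selection in High-dimensional Data

Divide $[0,1]$ into knot intervals $I_1,\dots,I_M$, common to all covariates, and use splines of a fixed degree $p\ge0$. Let $V_j\subset\mathbb R^n$ consist of the vectors $(s(U_i)X_{ij})_{i\le n}$ with $s$ a spline. Write $\|\cdot\|$ for the Euclidean norm and $\|w\|_n^2=\|w\|^2/n$. The criterion of Xue and Qu (2012) is

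$$F(g)=\frac12\Big\|\mathbf Y-\sum_{j=1}^dg_j\Big\|_n^2+\lambda\sum_{j=1}^d\min\left(\frac{\|g_j\|_n}{\tau},1\right),\qquad g_j\in V_j. \tag{2}$$

A block $g_j=0$ is read as the zero function. The *oracle estimator* is the least squares fit that uses only the blocks in $A_0$. Put

$$m=n/M,\qquad L=\log d,\qquad t=L/m,$$

$$\omega_n=n^{2/\alpha-1}\min(t,t^{1-2/\alpha}),\qquad \rho_n=\frac{d_0M+L}{n}+\omega_n. \tag{3}$$

The approximation error $\delta_n^2$ is the minimum of $E\{\sum_{j\in A_0}(\beta_j-s_j)(U)X_j\}^2$ over splines $s_j$.

**Theorem 1** *Assume (A1)–(A4) of Appendix A. There are constants $c_0,C_0>0$, depending only on $p$, $\alpha$ and the constant in those conditions, such that if*

$$M(d_0+\log M)+d_0L\min(\nu,M)\le c_0n,\qquad 2\tau^2\le\lambda\le c_0b^2, \tag{4}$$

*then the oracle estimator is the unique global minimizer of (2) with probability at least*

$$1-C_0\frac{\rho_n+\delta_n^2}{\lambda}-C_0e^{-c_0m}.$$

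*The same holds with $\rho_n$ replaced by $\rho_n'=d_0M/n+\inf_{T>0}\{TL/n+E\varepsilon^2I(\varepsilon^2>T)\}$.*

Suppose, for instance, that $d_0$, the nonzero functions and the error law are fixed, the functions being continuous and the variance finite. If $M\to\infty$, $M\log M=o(n)$ and $\log d=o(n)$, then $\rho_n'+\delta_n^2\to0$. The global oracle property therefore holds whenever $\lambda\to0$ slowly enough and $2\tau^2\le\lambda$.

To show that $\rho_n$ cannot be reduced, let $P_A$ be the projection onto $\sum_{j\in A}V_j$, write $P_j=P_{\{j\}}$, and put $R(A)=\|\mathbf Y-P_A\mathbf Y\|_n^2$. The smallest penalty that prevents overfitting is

$$\Lambda_n=\max_{\emptyset\ne B\subset A_0^c}\frac{R(A_0)-R(A_0\cup B)}{2|B|}.$$

For $w\in\mathbb R^n$ define

$$v_l(w)=\sum_{i:U_i\in I_l}w_i^2,\qquad \Phi_w(x)=\max\Big\{\sum_{l=1}^Ma_lv_l(w):0\le a_l\le1,\ \sum_la_l\le x\Big\}.$$

Thus $\Phi_w(x)$ is the energy of $w$ in its $x$ heaviest intervals, interpolated linearly. It is concave and nondecreasing in $x$. We write $\asymp_p$ when a ratio and its reciprocal are both $O_p(1)$.

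**Theorem 2** *Let $U$ be uniform, let $\mathbf X\sim N(0,\mathbf I_d)$ be independent of $U$, and let $d_0=1$ and $\beta_1\equiv b>0$. Assume (A2), $d\to\infty$, $L\le n$ and $M\log(2M)=o(n)$.*

*(a) For any nonzero error vectors $\boldsymbol\varepsilon\in\mathbb R^n$ independent of the design,*
$$n\Lambda_n\asymp_p\|\boldsymbol\varepsilon\|^2/m+\Phi_{\boldsymbol\varepsilon}(t).$$

*(b) For Pareto errors, $\Lambda_n\asymp_p\rho_n$. If $\lambda_n=o(\rho_n)$, then with probability tending to one there are no $0<\lambda\le\lambda_n$ and $\tau>0$ for which the oracle estimator minimizes (2) globally. If $b^2+M/n=o(\rho_n)$, this holds without the restriction $\lambda\le\lambda_n$.*

Now fix $d_0$ and take $M\asymp n^{1/(2p+3)}$, the choice of Xue and Qu. We have $n\omega_n\le Ln^{2/\alpha}/m$, with equality when $t\le1$. Hence $\rho_n$ has the light-tailed order $(M+L)/n$ for all $L\le n$ if and only if

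$$\alpha\ge2+\frac1{p+1}. \tag{5}$$

For the necessity, take $L\asymp M$. The same exponent appears in the sup-norm theory of series estimators (Chen and Christensen, 2015).

In Theorem 2 a single redundant covariate does the damage. With bounded covariates, many of them can act together instead, and the effect is then visible only to a global search.

**Theorem 3** *In the setting of Theorem 2, replace $\mathbf X$ by a vector of independent random signs and take Pareto errors. Suppose that $t\log n\to0$ and*

$$\frac{M+L}{n}=o(b^2),\qquad b^2=o\left(\frac{\omega_n}{\log L}\right). \tag{6}$$

*Then the following hold with probability tending to one.*

*(a) For $\tau=b/8$ and $\lambda=b^2/32$, the algorithm of Section 4.1 reaches the oracle estimator in two steps and stays there. This estimator is a local minimizer of (2).*

*(b) There are no $\lambda,\tau>0$ for which it is a global minimizer.*

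## 4. Implementation

### 4.1 The Algorithm

Xue and Qu (2012) minimize (2) by difference convex programming. Starting from $g^{(0)}=0$, the iterate $g^{(k)}$ minimizes the convex function

$$\frac12\Big\|\mathbf Y-\sum_jg_j\Big\|_n^2+\frac\lambda\tau\sum_j\|g_j\|_n\,I\big(\|g_j^{(k-1)}\|_n\le\tau\big). \tag{7}$$

They note that branch-and-bound can be added to reach the global minimum. Under the conditions of Theorem 3, that refinement would discard the oracle estimator.

### 4.2 Tuning Parameter Selection

Theorem 1 permits every $\lambda$ with $\rho_n+\delta_n^2\ll\lambda\le c_0b^2$ and every $\tau\le\sqrt{\lambda/2}$. Since $\omega_n\le t$, the lower restriction holds for all $\alpha\ge2$ once $\lambda\gg M(d_0+L)/n+\delta_n^2$. We do not analyze data-driven tuning.

## 5. Examples

*Linear splines.* Let $p=1$, $d_0=1$ and $M\asymp L\asymp n^{1/5}$.

| Errors | Order of $\rho_n$ |
|---|---|
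| $\alpha\ge5/2$ | $n^{-4/5}$ |
| $2<\alpha<5/2$ | $n^{2/\alpha-8/5}$ |
| Finite variance only | $n^{-3/5}$ |

The last order is the lower limit on $\lambda$ that Xue and Qu impose for sub-Gaussian errors. Condition (6) holds, for example, with $\alpha=9/4$ and $b^2=n^{-3/4}$.

*Singular submodels.* Let the covariates be random signs and let $t\to\infty$ with $L=o(n)$. By the pigeonhole principle, two covariates agree at every observation under some B-spline. The sparse Riesz condition then fails for a model of size two. Theorem 1 still applies when $d_0$ and $\nu$ are bounded and $M\log(2M)=o(n)$.

## 6. Discussion

Heavy tails affect the global minimizer through the error energy in the $t=M\log d/n$ heaviest knot intervals. This accounts both for the sufficiency of finite variance with fixed signals and for the transition (5) with weak signals.

The order of the penalty is shown to be exact for $d_0=1$, and we do not claim that the dependence on a growing $d_0$ is optimal. The signal condition is shown to be necessary for this estimator only when $\rho_n\gg M/n$. Otherwise finely calibrated thresholds may detect weaker signals, as they do in Gaussian sequence models (Butucea et al., 2023). For bounded covariates, the bounds in Theorems 1 and 3 differ by a factor $\log\log d$.

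## Appendix A. Assumptions

The following conditions hold for a constant $K\ge1$.

**(A1)** $E(\varepsilon\mid\mathbf X,U)=0$. Either $\alpha=2$ and $E(\varepsilon^2\mid\mathbf X,U)\le K$, or $\alpha>2$ and $P(|\varepsilon|>x\mid\mathbf X,U)\le Kx^{-\alpha}$ for all $x>0$.

**(A2)** The density of $U$ and the rescaled lengths $M|I_l|$ lie in $[1/K,K]$.

**(A3)** $E\{\exp(X_j^2/K)\mid U,\varepsilon\}\le2$ for every $j$.

**(A4)** $P(|a^T\mathbf X|\ge\|a\|/K\mid U=u)\ge1/K$ for all $u$ and all $a\in\mathbb R^d$.

Condition (A3) covers bounded covariates, and Gaussian covariates independent of $(U,\varepsilon)$. By the Paley–Zygmund inequality, (A4) holds if the eigenvalues of $E(\mathbf X\mathbf X^T\mid U)$ are bounded below and linear forms satisfy $E\{(a^T\mathbf X)^4\mid U\}\le C[E\{(a^T\mathbf X)^2\mid U\}]^2$. It is unnecessary in the dimensions covered by Xue and Qu; see the remark in Appendix D.

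Below, $c$ and $C$ denote positive constants that depend only on $K,p,\alpha$ and may change from line to line.

## Appendix B. Outline of Proofs

Lemma 4 reduces (2) to subset selection. Such exactness results are known (Soubies, Blanc-Féraud and Aubert, 2017). Lemma 5 applies the small-ball method of Koltchinskii and Mendelson (2015) on each knot interval. It shows that $k$ redundant covariates can spoil only $O(kt)$ intervals. Lemma 6 gives up all the error energy on those intervals and controls the rest by capped scores. Lemma 7 evaluates the resulting bound.

Lemma 8 builds a sparse combination of sign vectors that isolates one observation. It uses Maurey's sampling argument (Pisier, 1981), and is suggested by the geometry of random polytopes in Litvak et al. (2005). The two-step argument for Theorem 3(a) follows the pattern of Fan, Xue and Zou (2014).

## Appendix C. Technical Lemmas

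**Lemma 4** *(a) If $2\tau^2\le\lambda$, then $F$ has the same global minimizers as*
$$F_0(g)=\tfrac12\Big\|\mathbf Y-\sum_jg_j\Big\|_n^2+\lambda\,\#\{j:g_j\ne0\}.$$
*(b) Let $d_0=1$ and $P_1\mathbf Y\ne0$. If the oracle estimator minimizes $F$ globally for some $\lambda,\tau>0$, then $\Lambda_n\le\lambda\le\|P_1\mathbf Y\|_n^2/2$.*

**Proof.** (a) Put $\mu=\lambda/\tau$, so that $\mu^2\ge2\lambda$ and $\mu\ge2\tau$. Suppose $x=\|g_j\|_n\in(0,\tau)$. Let $z=P_j(\mathbf Y-\sum_{k\ne j}g_k)$ and $\zeta=\|z\|_n$. Up to terms free of $g_j$, the criterion is
$$\tfrac12\|g_j-z\|_n^2+\mu x\ge\tfrac12(x-\zeta)^2+\mu x.$$
If $\zeta\le\mu$, this exceeds $\zeta^2/2$, the value at $g_j=0$. If $\zeta>\mu$, it is at least $\mu\zeta-\mu^2/2>\lambda$, the value at $g_j=z$. So at most $d$ strict improvements lead to a point with no block norm in $(0,\tau)$, where $F=F_0$. Since $F\le F_0$ everywhere, (a) follows.

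(b) If $\|P_1\mathbf Y\|_n<\tau$, shrinking the oracle fit lowers the penalty to first order and raises the loss only to second order. Hence the oracle penalty equals $\lambda$. Now compare with the least squares fits on $A_0\cup B$, and with zero. ∎

For $u\in I_l$ let $\pi(u)=(1,z,\dots,z^p)^T$, where $z\in[0,1]$ is the relative position of $u$ in $I_l$. Call $I_l$ *regular for $A$* if, for all $\theta_j\in\mathbb R^{p+1}$,

$$\sum_{i:U_i\in I_l}\Big\{\sum_{j\in A}\theta_j^T\pi(U_i)X_{ij}\Big\}^2\ge c_2m\sum_{j\in A}\|\theta_j\|^2. \tag{8}$$

Let $\mathcal C$ be the event that every interval contains between $m/(2K^2)$ and $2K^2m$ observations. Let $\mathcal D$ be the event that $\mathcal C$ holds and that, for every $B\subset A_0^c$ with $|B|\le c_1m$, at most $C_1|B|t$ intervals are irregular for $A_0\cup B$.

**Lemma 5** *The constants $c_1,c_2>0$ and $C_1\ge1$ can be chosen so that $P(\mathcal D)\ge1-Ce^{-cm}$ whenever $d_0+\log M\le c_1m$.*

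**Proof.** The binomial Chernoff bound gives $P(\mathcal C^c)\le2Me^{-cm}$. Condition on the interval to which each observation belongs, and assume $\mathcal C$. The observations remain independent, and are identically distributed within each interval.

Fix $l$, $A$ and a unit vector $\theta=(\theta_j)_{j\in A}$, and set $a(u)=(\theta_j^T\pi(u))_{j\in A}$. On $I_l$ we have $\|a(u)\|^2\le p+1$, while (A2) gives $E(\|a(U)\|^2\mid U\in I_l)\ge c$. Thus $\|a(U)\|\ge c$ with conditional probability at least $c$. By (A4),
$$P\big(|a(U)^T\mathbf X_A|\ge c\mid U\in I_l\big)\ge c.$$
As $\theta$ varies, these events are unions of two half-spaces in the variable $\mathbf X_A\otimes\pi(U)$. They form a class of VC dimension at most $C|A|$. The expected uniform deviation of their empirical frequencies is therefore at most $C\sqrt{|A|/m}$. If $|A|\le2c_1m$ and $c_1$ is small, the bounded differences inequality gives (8) with probability at least $1-e^{-c_3m}$, for a constant $c_3>0$.

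Take $c_1\le c_3/2$. By independence, a fixed $A$ has $q$ or more irregular intervals with probability at most $M^qe^{-c_3mq}\le e^{-c_3mq/2}$. For $|B|=k$, use $q=\lfloor C_1kt\rfloor+1$, so that $mq\ge(m+C_1kL)/2$. The total failure probability is at most
$$\sum_{k\ge0}d^ke^{-c_3(m+C_1kL)/4}\le2e^{-c_3m/4}$$
once $C_1\ge8/c_3$. ∎

Define the local scores and a seminorm by
$$S_{jl}(w)=\sum_{i:U_i\in I_l}w_iX_{ij}\pi(U_i),\qquad H(w)=\max_{B\subset A_0^c}\frac{\|P_{A_0\cup B}w\|}{\sqrt{|B|\vee1}}.$$

**Lemma 6** *Let $w$ be a function of $(U_i,\varepsilon_i)_{i\le n}$, and let $E'$ denote expectation given these variables. Put $w^\sigma=(\sigma_iw_i)$, with independent random signs $\sigma_i$.*

*(a) If $v_l(w)\le v$ for all $l$ in a set $\mathcal I$, then*
$$E'\max_j\sum_{l\in\mathcal I}\|S_{jl}(w^\sigma)\|^2\le C(Lv+\|w\|^2).$$

*(b) We have $E'\{I_{\mathcal D}\|P_{A_0}w^\sigma\|^2\}\le Cd_0\|w\|^2/m$ and*
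$$E'\{I_{\mathcal D}H(w^\sigma)^2\}\le C\{d_0\|w\|^2/m+\Phi_w(t)\}.$$

*If the $\mathbf X_i$ are symmetric and independent of all index variables and errors, the signs can be omitted and the errors may be arbitrary.*

**Proof.** Write $v_l=v_l(w)=v_l(w^\sigma)$ and $S_{jl}=S_{jl}(w^\sigma)$. Intervals with $v_l=0$ contribute nothing.

(a) For fixed $j$, the variables $\sigma_iX_{ij}$ are conditionally independent, centered and sub-Gaussian. This is the only use of the signs. It follows that the $S_{jl}$ are independent over $l$, with
$$E'\exp\{\|S_{jl}\|^2/(Cv_l)\}\le2. \tag{9}$$
By Jensen's inequality, $E'\exp\{\|S_{jl}\|^2/(Cv)\}\le2^{v_l/v}$ for $l\in\mathcal I$. Hence
$$E'\exp\Big\{\max_j\sum_{l\in\mathcal I}\|S_{jl}\|^2/(Cv)\Big\}\le d\,2^{\|w\|^2/v}.$$
A second application of Jensen's inequality gives (a).

(b) Put $Q_j=\sum_l\min(v_l,\|S_{jl}\|^2/m)$, and work on $\mathcal D$. Enlarging the splines to all piecewise polynomials of degree $p$ can only increase the norm of a projection. The enlarged projection splits over the intervals. Interval $l$ contributes at most $v_l$ to its squared norm. If the interval is regular for $A$, it also contributes at most $\sum_{j\in A}\|S_{jl}\|^2/(c_2m)$.

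For $|B|\le c_1m$, the irregular intervals contribute at most $\Phi_w(C_1|B|t)\le C_1|B|\Phi_w(t)$, by concavity. Since $\min(v,\sum x_j)\le\sum\min(v,x_j)$ for nonnegative $x_j$,
$$\|P_{A_0\cup B}w^\sigma\|^2\le C_1|B|\Phi_w(t)+C\sum_{j\in A_0\cup B}Q_j. \tag{10}$$
For $|B|>c_1m$, the left side is at most $\|w\|^2\le C|B|\|w\|^2/m$. Therefore
$$H(w^\sigma)^2\le C\Big\{\|w\|^2/m+\Phi_w(t)+\sum_{j\in A_0}Q_j+\max_jQ_j\Big\}.$$

By (9), $E'Q_j\le C\|w\|^2/m$. With $B=\emptyset$ in (10), this proves the first claim. To bound the maximum, remove the $\lfloor t\rfloor$ heaviest intervals, or all of them if $t\ge M$. They contribute at most $\Phi_w(t)$ to every $Q_j$. Each remaining interval has $v_l\le\Phi_w(t)/t$. Part (a) and $L=mt$ now give
$$E'\max_jQ_j\le C\{\Phi_w(t)+\|w\|^2/m\}.\qquad∎$$

**Lemma 7** *Let $m\ge1$ and $L\le n$. Under (A1), $E\{I_{\mathcal C}\Phi_{\boldsymbol\varepsilon}(t)\}\le C(L+n\omega_n)$. For every $T>0$, this expectation is also at most $CTL+nE\varepsilon^2I(\varepsilon^2>T)$.*

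**Proof.** On $\mathcal C$, errors with $\varepsilon_i^2\le T$ contribute at most $CmT$ per interval. This gives the second bound. For $\alpha=2$, the first follows from $\Phi_{\boldsymbol\varepsilon}(t)\le(t\wedge1)\|\boldsymbol\varepsilon\|^2$.

Now let $\gamma=\alpha/2>1$ and $y=\{n/(t\vee1)\}^{1/\gamma}\ge1$. Fix $\gamma_0\in(1,\gamma\wedge2)$ and put $q=2\gamma/(\gamma_0-1)$. Condition on the $U_i$, assume $\mathcal C$, and let $G=\sum_{i:U_i\in I_l}(\varepsilon_i^2\wedge y)$. Integrating the tail bound gives
$$EG\le Cm,\qquad E\{v_l(\boldsymbol\varepsilon)-G\}\le Cmy^{1-\gamma},\qquad E(\varepsilon_i^2\wedge y)^q\le Cy^{q-\gamma},$$
and $\operatorname{Var}G\le Cmy^{2-\gamma_0}\le C(m+y)^{3-\gamma_0}$.

Rosenthal's inequality bounds $E|G-EG|^q$ by a constant times the sum of $(\operatorname{Var}G)^{q/2}$ and the individual $q$th moments. Thus
$$E(G-EG-m-y)_+\le\frac{E|G-EG|^q}{(m+y)^{q-1}}\le C(m+y)^{1-\gamma}+Cmy^{1-\gamma}.$$
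Consequently $E\{v_l(\boldsymbol\varepsilon)-C'm-y\}_+\le Cmy^{1-\gamma}$ for a constant $C'$. The weights in the definition of $\Phi$ are at most $t\wedge1$, so
$$\Phi_{\boldsymbol\varepsilon}(t)\le t(C'm+y)+(t\wedge1)\sum_l\{v_l(\boldsymbol\varepsilon)-C'm-y\}_+.$$
Take expectations and use $(t\wedge1)ny^{1-\gamma}=ty=n\omega_n$. ∎

**Lemma 8** *Suppose $L/\log n\to\infty$ and $t\log n\to0$. Take $d-1$ independent uniform vectors in $\{-1,1\}^{m'}$, where $m'\le Cm$, and a coordinate vector $e$. With probability tending to one, some linear combination $z$ of at most $C(\log L)/t$ of them satisfies $\|z-e\|\le L^{-1/2}$.*

**Proof.** Let $\mathcal K=\{y:\|y\|_\infty\le1,\ \|y\|^2\le L/4\}$, and fix $y\in\mathcal K$. For a uniform sign vector $x$, the nonnegative weight $W(x)=\prod_i(1+y_ix_i)$ satisfies
$$EW=1,\qquad E\{W(x)x\}=y,\qquad EW^2=\prod_i(1+y_i^2)\le d^{1/4}.$$
Set $D=\lceil\sqrt d\rceil$ and $k=\lceil C_2/t\rceil$. From a batch of $D$ vectors, keep each $x$ independently with probability $\min\{1,kW(x)/D\}$. Let $z$ be the sum of the kept vectors divided by $k$. The expected number kept is at most $k$, and
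$$\|Ez-y\|_\infty\le E\{WI(W>D/k)\}\le kd^{-1/4}=o(1/n).$$

Each coordinate of $z$ is a sum of independent terms bounded by $1/k$, with total variance at most $1/k$. Hence $E\|z-Ez\|^2\le m'/k\le L/512$ for large $C_2$. Bernstein's inequality gives $P(\|z-Ez\|_\infty>1/4)\le2m'e^{-ck}\to0$. By Markov's inequality, with probability at least $1/2$ we keep at most $8k$ vectors and have $2(y-z)\in\mathcal K$. Among $n$ fresh batches, one succeeds with probability at least $1-2^{-n}$.

Start from $y_0=e$. Apply this step to $y_h$ to obtain $z_h$, and set $y_{h+1}=2(y_h-z_h)$. After $h_0=\lceil\log_2L\rceil$ rounds,
$$\Big\|e-\sum_{h<h_0}2^{-h}z_h\Big\|=2^{-h_0}\|y_{h_0}\|\le L^{-1/2}.$$
For large $n$, the construction inspects $nh_0D<d$ vectors and uses at most $8kh_0$ of them. It fails with probability at most $h_02^{-n}$. ∎

## Appendix D. Proof of Theorem 1

We may assume $\delta_n^2\le\lambda$, since otherwise the bound is trivial. Let the splines $s_j^*$ attain $\delta_n^2$. Put $f^*=(\sum_{j\in A_0}s_j^*(U_i)X_{ij})_{i\le n}$ and $\eta=H(\mathbf Y-f^*)^2/n$.

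Given the design, $H$ is a fixed seminorm and the errors are independent and centered. Symmetrization therefore gives $E\{I_{\mathcal D}H(\boldsymbol\varepsilon)^2\}\le4E\{I_{\mathcal D}H(\boldsymbol\varepsilon^\sigma)^2\}$. Since $H(w)\le\|w\|$, Lemmas 6 and 7 yield
$$E(I_{\mathcal D}\eta)\le C\{\min(\rho_n,\rho_n')+\delta_n^2\}.$$
By Lemma 5 and Markov's inequality, it suffices to prove the conclusion on $\mathcal D\cap\{\eta<\lambda\}$.

On this event all intervals are regular for $A_0$, so the oracle fit is unique. By Lemma 4(a), we must show for every $A\ne A_0$ that
$$R(A)-R(A_0)+2\lambda(k-r)>0,\qquad k=|A\setminus A_0|,\quad r=|A_0\setminus A|. \tag{11}$$
With $\bar A=A\cup A_0$,
$$R(A)-R(A_0)=\|(P_{\bar A}-P_A)\mathbf Y\|_n^2-\|(P_{\bar A}-P_{A_0})\mathbf Y\|_n^2. \tag{12}$$
The subtracted term is at most $k\eta$.

*Case 1: $k\ge2r$.* Here $k\ge1$, and the left side of (11) is at least $k(\lambda-\eta)>0$.

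*Case 2: $k<2r$.* For small $c_0$, (4) gives $k<2d_0\le c_1m$. So at most $2C_1d_0t$ intervals are irregular for $\bar A$. If $M\le\nu$, (4) makes this number less than one. If $M>\nu$, their total length is at most $Cd_0L/n\le1/(2\nu)$. In either case, the union $\mathcal G$ of the regular intervals satisfies $\int_{\mathcal G}\beta_j^2\ge b^2/2$ for all $j\in A_0$.

Conditions (A2) and (A4) imply $\sum_{j\in A_0}\int(\beta_j-s_j^*)^2\le C\delta_n^2$. The vector $f^*-P_Af^*$ has a spline representation with component $s_j^*$ for each $j\in A_0\setminus A$. Summing (8) over the regular intervals gives
$$\|f^*-P_Af^*\|_n^2\ge c\sum_{j\in A_0\setminus A}\int_{\mathcal G}(s_j^*)^2\ge c\left(\frac{rb^2}4-C\delta_n^2\right)\ge c_4rb^2$$
for a constant $c_4>0$, because $\delta_n^2\le c_0b^2$ and $c_0$ is small. The first term of (12) is therefore at least $c_4rb^2/2-(k\vee1)\eta$. The left side of (11) is at least $r(c_4b^2/2-6\lambda)$, which is positive when $c_0<c_4/12$. ∎

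**Remark.** Condition (A4) was used only for Lemma 5 and for a lower bound on the eigenvalues of $E(\mathbf X\mathbf X^T\mid U)$. Suppose instead that this lower bound holds and that the covariates are bounded. The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most $\kappa$. If the sum has mean at least $\mu\mathbf I$, its smallest eigenvalue is below $\mu/2$ with probability at most $De^{-\mu/(8\kappa)}$.

All intervals are thus regular for $\{1,\dots,d\}$ except with probability $CMde^{-cm/d}$, which tends to zero under (C9) of Xue and Qu. Their conditions (C8) and (C9), with the approximation rate used in their proof, also give $\lambda\to0$, $\tau^2=o(\lambda)$ and $ML/n+\delta_n^2=o(\lambda)$. For common knots, their Theorem 2 therefore follows from the case $\alpha=2$.

## Appendix E. Proof of Theorem 2

(a) Write $\Psi(w)=\|w\|^2/m+\Phi_w(t)$. The signal lies in $V_1$, so $2n\Lambda_n\le H(\boldsymbol\varepsilon)^2$. Lemmas 5 and 6 give the upper bound, and also $\|P_1\boldsymbol\varepsilon\|^2=O_p(\|\boldsymbol\varepsilon\|^2/m)$.

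For the lower bound, put $w=\boldsymbol\varepsilon-P_1\boldsymbol\varepsilon$. Since $m\to\infty$, we have $\|w\|/\|\boldsymbol\varepsilon\|\to1$ in probability. Also $\Phi_{\boldsymbol\varepsilon}(t)\le2\Phi_w(t)+2\|P_1\boldsymbol\varepsilon\|^2$. Thus $\Psi(\boldsymbol\varepsilon)=O_p(\Psi(w))$. Moreover,
$$2n\Lambda_n\ge\max_{j\ge2}\|P_{\{1,j\}}w\|^2\ge\max_{j\ge2}\|P_jw\|^2.$$
Condition on the index variables, the errors and the first covariate, and assume $\mathcal C$.

The B-splines $\psi_h$ are nonnegative and sum to one. They split into $p+1$ classes with disjoint supports within each class, and $\sum_h\psi_h^2\ge1/(p+1)$. Put $a_h=\sum_i\psi_h(U_i)^2w_i^2$. For an integer $q\le M$, consider the B-splines that meet the $q$ heaviest intervals. One class contains a family $\mathcal H$ of at most $q$ of them with
$$\sum_{h\in\mathcal H}a_h\ge\Phi_w(q)/(p+1)^2.$$
Project $w$ onto the orthogonal vectors $(\psi_h(U_i)X_{ij})_i$, $h\in\mathcal H$. Since $\psi_h\le1$,
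$$\|P_jw\|^2\ge\sum_{h\in\mathcal H}a_h\kappa_{jh}. \tag{13}$$
Here $\kappa_{jh}$ is the squared cosine between $(\psi_h(U_i)w_i)$ and $(X_{ij})$, both restricted to the $m_h\le Cm$ observations under $\psi_h$.

The $\kappa_{jh}$ are independent over $j\ge2$ and $h\in\mathcal H$. Each has the law of $\xi^2/(\xi^2+\chi^2_{m_h-1})$, where $\xi$ is standard normal and independent of the chi-square variable. In particular $P(\kappa_{jh}<x/m)\le C\sqrt x$ for $x>0$. For $0<x\le1/2$,
$$P(\kappa_{jh}\ge x)\ge P(\xi^2\ge4m_hx)\,P(\chi^2_{m_h-1}\le2m_h)\ge ce^{-Cmx}. \tag{14}$$

First take $q=M$ and $j=2$. By Markov's inequality, the indices with $\kappa_{2h}<x/m$ carry more than half of $\sum_{\mathcal H}a_h$ with probability at most $C\sqrt x$. Otherwise (13) is at least $cx\|w\|^2/m$. Hence $\|w\|^2/m=O_p(n\Lambda_n)$.

Next take $q=\lceil t\rceil\le M$ and $x=c't/q$, with $c'$ a small constant. Note that $q=o(L)$. By (14), a given $j$ has $\kappa_{jh}\ge x$ for all $h\in\mathcal H$ with probability at least $\exp(-Cq-Cc'L)\ge d^{-1/2}$ for large $n$. With probability tending to one, some $j\ge2$ has this property. For that $j$, (13) is at least $c(t/q)\Phi_w(q)\ge c\Phi_w(t)/2$. This proves (a).

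(b) Part (a) and Lemma 7 give $\Lambda_n=O_p(\rho_n)$. Conversely, $\|\boldsymbol\varepsilon\|^2/m\asymp_pM$. Equal weights in the definition of $\Phi$ give $\Phi_{\boldsymbol\varepsilon}(t)\ge(t/M)\|\boldsymbol\varepsilon\|^2\asymp_pL$.

Let $\varepsilon_{(q)}$ be the $q$th largest absolute error, with $q=\lceil t\rceil$. Placing weight $t/q$ on the intervals that contain the $q$ largest errors gives $\Phi_{\boldsymbol\varepsilon}(t)\ge t\varepsilon_{(q)}^2$. The variable $\varepsilon_{(q)}^{-\alpha}$ is a uniform order statistic with mean $q/(n+1)$. Hence $n\omega_n\asymp t(n/q)^{2/\alpha}=O_p(\Phi_{\boldsymbol\varepsilon}(t))$, and $\Lambda_n\asymp_p\rho_n$.

Finally, $P_1\mathbf Y\ne0$ almost surely and $\|P_1\mathbf Y\|_n^2=O_p(b^2+M/n)$. Both remaining claims follow from Lemma 4(b). ∎

## Appendix F. Proof of Theorem 3

Since $t\to0$, condition (6) implies $\min(M,L)\gg n^{1-2/\alpha}$ and $M=o(n^{2/\alpha})$. In particular, both $L$ and $m\ge L$ exceed a positive power of $n$. On $\mathcal D$, for large $n$, every interval is regular for every pair $\{1,j\}$.

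(a) We first show that
$$\max_j\|P_j\boldsymbol\varepsilon\|^2=O_p(M+L). \tag{15}$$
Regularity gives $\|P_jw\|^2\le C\sum_l\|S_{jl}(w)\|^2/m$ for every $w$. Put $T=m^{1/(\alpha-1)}$. Write $\boldsymbol\varepsilon=\boldsymbol\varepsilon'+\boldsymbol\varepsilon''$, where $\boldsymbol\varepsilon'$ retains the entries with $\varepsilon_i^2\le T$.

On $\mathcal C$, the Chernoff bound gives $\max_lv_l(\boldsymbol\varepsilon')\le Cm$ except with probability $Me^{-m/T}\to0$. By Lemma 6(a), $\boldsymbol\varepsilon'$ contributes $O_p(L+M)$ to (15). Because the covariates are bounded, $\|S_{jl}(\boldsymbol\varepsilon'')\|\le C\sum_{i:U_i\in I_l}|\varepsilon_i''|$ for all $j$ at once. On $\mathcal C$, this sum has conditional second moment at most $Cm+Cm^2T^{1-\alpha}\le Cm$. So $\boldsymbol\varepsilon''$ contributes $O_p(M)$, which proves (15).

Let $\tilde g=P_1\mathbf Y$ and $\mu=\lambda/\tau=b/4$. By (6) and (15),
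$$\|\tilde g\|_n=b\{1+o_p(1)\},\qquad\max_j\|P_j(\mathbf Y-\tilde g)\|_n=o_p(b).$$
Regularity for $\{1,j\}$ and boundedness of the covariates give $\|\tilde g-P_j\tilde g\|\ge c\|\tilde g\|$. Hence $\|P_j\tilde g\|\le(1-c')\|\tilde g\|$ for all $j\ge2$, with a constant $c'>0$.

Consider the point with first block $(1-\mu/\|\tilde g\|_n)\tilde g$ and all other blocks zero. Its residual is $\mathbf Y-\tilde g+\mu\tilde g/\|\tilde g\|_n$. The projection of this residual onto $V_1$ is $\mu\tilde g/\|\tilde g\|_n$. With probability tending to one, its projection onto every other $V_j$ has empirical norm strictly below $\mu$. These are the optimality conditions for the first problem (7). All solutions share one residual, so the strict inequalities give uniqueness.

The first block of this solution has norm $3b/4+o_p(b)>\tau$, and is therefore unpenalized at the second step. The oracle estimator satisfies the strict optimality conditions of that step, after which the weights no longer change. Near the oracle estimator, $F$ equals this convex objective plus $\lambda$. So the oracle estimator is a local minimizer.

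(b) Condition on the $U_i$ and the $|\varepsilon_i|$, and assume $\mathcal C$. Let $i^*$ index the largest absolute error, and choose a B-spline $\psi$ with $\psi(U_{i^*})\ge1/(p+1)$. Apply Lemma 8 to the redundant covariates, restricted to the observations under $\psi$, and multiply the resulting vector entrywise by $\psi(U_i)$.

With probability tending to one, this gives a set $B$ with $|B|\le C(\log L)/t$ and a vector $g\in\sum_{j\in B}V_j$ of the form
$$g=\psi(U_{i^*})e_{i^*}+\Delta,\qquad\|\Delta\|\le L^{-1/2}.$$
The construction does not use the signs of the errors. Hence $\boldsymbol\varepsilon^T\Delta$ has conditional mean zero and variance at most $\varepsilon_{i^*}^2/L$. It follows that
$$\|P_B\boldsymbol\varepsilon\|^2\ge\frac{(\boldsymbol\varepsilon^Tg)^2}{\|g\|^2}=\{1+o_p(1)\}\varepsilon_{i^*}^2\asymp_pn^{2/\alpha}.$$
Now $n\{R(A_0)-R(A_0\cup B)\}\ge\|P_B\boldsymbol\varepsilon\|^2-\|P_1\boldsymbol\varepsilon\|^2$, and the last term is $O_p(M)=o_p(n^{2/\alpha})$. Dividing by $2n|B|$ gives $\omega_n/\log L=O_p(\Lambda_n)$. By (6), $\Lambda_n>\|\tilde g\|_n^2/2$ with probability tending to one. Lemma 4(b) completes the proof. ∎

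## References

C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Annals of Statistics*, 51, 2023.

X. Chen and T. M. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, 188, 2015.

J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42, 2014.

Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics*, 47, 2019.

T. Hastie and R. Tibshirani. Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55, 1993.

Y. Kim, S. Kwon, and H. Choi. Consistent model selection criteria on high dimensions. *Journal of Machine Learning Research*, 13, 2012.

O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Annals of Statistics*, 43, 2015.

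A. Kolokolov and S. Yu. Realized regularized regressions. arXiv:2604.23023, 2026.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

G. Lecué and S. Mendelson. Regularization and the small-ball method I: sparse recovery. *Annals of Statistics*, 46, 2018.

A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195, 2005.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

X. Shen, W. Pan, and Y. Zhu. Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association*, 107, 2012.

E. Soubies, L. Blanc-Féraud, and G. Aubert. A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. *SIAM Journal on Optimization*, 27, 2017.

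Q. Sun, W.-X. Zhou, and J. Fan. Adaptive Huber regression. *Journal of the American Statistical Association*, 115, 2020.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

F. Wei, J. Huang, and H. Li. Variable selection and estimation in high-dimensional varying-coefficient models. *Statistica Sinica*, 21, 2011.

L. Xue and A. Qu. Variable selection in high-dimensional varying-coefficient models with global optimality. *Journal of Machine Learning Research*, 13:1973–1998, 2012.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27, 2012.

Y. Zhang, W. Liu, and Y. Yang. A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618, 2026.
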